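\documentclass[a4paper]{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathds{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\ol}{\overline}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\SDG}{\operatorname{SDG}}
\newcommand{\GDG}{\operatorname{GDG}}

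\title{On the Existence of Nash Equilibria in Dynkin Games with Unordered Payoff Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Dynkin game, two players choose stopping times, and one pays the other an amount read from one of three processes, according to who stops first. We determine exactly when such a game has a pure strategy Nash equilibrium from a prescribed starting time. The payoff processes are optional, of class (D), and satisfy a semicontinuity condition from the right. They need not be ordered or regular from the left. An equilibrium exists if and only if the game has a value and the martingale part of each player's security level reaches, within a canonical stochastic interval, the payoff which that player can secure by stopping. The two hitting times then form an equilibrium. For c\`adl\`ag payoffs, we also characterise the existence of equilibria in all subgames and of subgame-perfect equilibria.
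\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{dynkin}, a max-player receives from a min-player the amount $X$ if he is the first to stop, $Y$ if his opponent is first, and $Z$ if they stop together. The game is called \emph{standard} when $X\leq Z\leq Y$. Standard games have a value under mild conditions, see \cite{alario, ekstrom, klimsiak, lepeltier, neveu, ohtsubo}, and they underlie the pricing of game options in Kifer \cite{kifer}. When the ordering is dropped, a value can be recovered by randomising, as in Laraki and Solan \cite{laraki} and Christensen and Lindensj\"o \cite{christensen}.

Pure strategies in \emph{general} games, where no ordering is assumed, were studied by Guo \cite{guo}. Put $L=X\wedge Z$ and $U=Y\vee Z$, and let $V$ be the value process of the standard game with payoffs $L$ and $U$. For c\`adl\`ag payoffs and a finite horizon, the main theorem of that paper \cite[Theorem 3.15]{guo} states that every subgame has a value if and only if
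\begin{gather}\label{eq:guo}
X\wedge Y\leq V\leq X\vee Y.
\end{gather}
It also states that, under \eqref{eq:guo}, the general game has a Nash equilibrium if and only if the standard game does, and that this is so when $L$ and $-U$ have no negative jumps.

Two questions remain. The first is what happens at one given starting time, for which \eqref{eq:guo} is not necessary. It is raised, in discrete time, in \cite[Remark 2.17]{guo}. The second is when the standard game itself has an equilibrium. The general existence theorems in continuous time that we know of give sufficient conditions, which require some regularity of the payoffs from the left \cite{ekstrom, grigorova, kr1, kr2, kobylanski, lepeltier}. We answer both questions.

Section \ref{sec:disc} introduces the game and states the answer in discrete time. Section \ref{sec:cont} treats continuous time, with a finite or infinite horizon. The main result is Theorem \ref{thm:main}, which applies to optional payoffs of class (D) such that $L$ and $-U$ are right upper semicontinuous. It gives a necessary and sufficient condition for an equilibrium at any given stopping time, and an explicit pair which is an equilibrium whenever there is one. Apart from the absence of a value, there is just one obstruction. A player's security level may evolve as a martingale, never meeting the payoff he can secure by stopping, until it makes a predictable jump against him. As far as we know, this criterion is new even for standard games with c\`adl\`ag payoffs.

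For c\`adl\`ag payoffs of class (D), Theorem \ref{thm:all} describes in terms of $V$ when every subgame has an equilibrium, and when there is a subgame-perfect equilibrium. The two conditions are different. If in addition $Z$ lies between $X$ and $Y$, Proposition \ref{prop:mixed} shows that our criterion also decides the existence of mixed equilibria. Without the semicontinuity from the right, no pathwise criterion of our type is possible (Example \ref{ex:usc}).

Several ingredients come from earlier work. The one-player model for our criterion is the martingale characterisation of optimal stopping times, see El Karoui \cite{elkaroui}. The hedges used below are modelled on those of \cite{kifer}, and we work with families indexed by stopping times as in \cite{kobylanski}. Klimsiak and Rzymowski \cite{kr2} decompose the value of a standard game on a maximal stochastic interval, and show that it is a martingale until an equilibrium ends the game. We use a different maximal interval for each player. De Angelis, Palczewski and Smith \cite{deangelis} give martingale conditions which are necessary and sufficient for a given pair of randomised stopping times to be an equilibrium, whereas our conditions involve no candidate pair.

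We do not treat non-zero-sum games, or mixed equilibria for arbitrary $Z$. For the latter problem in a diffusion setting, see \cite{christensen}.

\section{Discrete-Time Dynkin Games}\label{sec:disc}

The following notation serves in both discrete and continuous time. Let $\FF=(\F_t)$ be a complete filtration with horizon $T\leq\infty$. If $T=\infty$, then $\F_\infty=\bigvee_t\F_t$ and stopping times may be infinite. For stopping times $\alpha\leq\beta$, let $\T_{[\alpha,\beta]}$ be the set of stopping times lying between them. The payoff processes $X,Y,Z$ are optional (adapted, in discrete time) and of class (D), which means that their values at stopping times are uniformly integrable. The max-player chooses $\tau$, the min-player chooses $\si$, and the payoff is
\[
R(\tau,\si)=\I_{\{\tau<\si\}}X_\tau+\I_{\{\si<\tau\}}Y_\si+\I_{\{\tau=\si\}}Z_\tau.
\]
Since $X_T$ and $Y_T$ are never paid, we set $X_T=Y_T=Z_T$. Throughout, $L=X\wedge Z$ and $U=Y\vee Z$. Relations between random variables, events or paths are understood almost surely.

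\begin{definition}
Let $\theta\in\T_{[0,T]}$. In the game $\GDG_\theta(X,Y,Z)$, both players choose from $\T_{[\theta,T]}$. The \emph{guarantee} of $\tau$ is
\[
G_\theta(\tau):=\essinf_{\si\in\T_{[\theta,T]}}\E(R(\tau,\si)\,|\,\F_\theta),
\]
and the \emph{security levels} of the two players are
\[
\lV(\theta):=\esssup_{\tau\in\T_{[\theta,T]}}G_\theta(\tau),\qquad
\uV(\theta):=\essinf_{\si\in\T_{[\theta,T]}}\,\esssup_{\tau\in\T_{[\theta,T]}}\E(R(\tau,\si)\,|\,\F_\theta).
\]
The game \emph{has a value} if $\lV(\theta)=\uV(\theta)$. A strategy is \emph{optimal} at $\theta$ if it attains its player's security level, whether or not there is a value. A pair $(\tau^*,\si^*)$ is a \emph{Nash equilibrium} if, for all $\tau,\si\in\T_{[\theta,T]}$,
\[
\E(R(\tau,\si^*)\,|\,\F_\theta)\leq\E(R(\tau^*,\si^*)\,|\,\F_\theta)\leq\E(R(\tau^*,\si)\,|\,\F_\theta).
\]
\end{definition}

As in any zero-sum game, a pair is a Nash equilibrium exactly when the game has a value and both strategies are optimal. We may therefore study the players separately. Replacing $(X,Y,Z)$ by $(-Y,-X,-Z)$ exchanges their roles, so we give proofs for the max-player only.

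\subsection{Finite Horizon}

Let time be discrete, and write $\lV_t=\lV(t)$ and $\uV_t=\uV(t)$. When $T$ is finite, ordinary backward induction settles the problem for a given starting time, provided that each player has his own recursion.

\begin{proposition}\label{prop:finite}
Let $T<\infty$. Then $\lV_T=\uV_T=Z_T$ and, for $t<T$,
\[
\lV_t=L_t\vee\big(Y_t\wedge\E(\lV_{t+1}\,|\,\F_t)\big),\qquad
\uV_t=U_t\wedge\big(X_t\vee\E(\uV_{t+1}\,|\,\F_t)\big).
\]
Both players have optimal strategies at every $t$. Hence $\GDG_t(X,Y,Z)$ has a Nash equilibrium if and only if $\lV_t=\uV_t$.
\end{proposition}

\begin{proof}
Against a fixed $\tau$, the min-player faces an optimal stopping problem. Its dynamic programming equation is
\[
G_t(\tau)=\I_{\{\tau=t\}}L_t+\I_{\{\tau>t\}}\Big(Y_t\wedge\E\big(G_{t+1}(\tau\vee(t+1))\,|\,\F_t\big)\Big).
\]
Thus $G_t(\tau)\leq c:=L_t\vee(Y_t\wedge\E(\lV_{t+1}\,|\,\F_t))$. If $\tau'$ is optimal at $t+1$, then equality holds for the strategy which equals $t$ on $\{c=L_t\}$ and $\tau'$ elsewhere. The result follows by backward induction.
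\end{proof}

\subsection{Infinite Horizon}

When $T=\infty$, optimal strategies can fail to exist. The next result shows the obstruction in its simplest form. We derive it from the continuous-time theory in Section \ref{sec:embed}.

\begin{theorem}\label{thm:disc}
Let time be discrete, $T=\infty$, and let $X,Y,Z$ be adapted and of class (D). For $t<\infty$, the game $\GDG_t(X,Y,Z)$ has a Nash equilibrium if and only if $\lV_t=\uV_t$ and the following two events are null:
\begin{gather*}
\big\{L_n<\lV_n=\E(\lV_{n+1}\,|\,\F_n)\text{ for all integers }n\geq t,\ \ \limsup_n\lV_n>Z_\infty\big\},\\
\big\{U_n>\uV_n=\E(\uV_{n+1}\,|\,\F_n)\text{ for all integers }n\geq t,\ \ \liminf_n\uV_n<Z_\infty\big\}.
\end{gather*}
\end{theorem}

\section{Continuous-Time Dynkin Games}\label{sec:cont}

From now on, time is continuous and $\FF$ satisfies the usual conditions. Our only hypothesis on the paths of the payoffs is
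\begin{gather}\label{eq:usc}
\limsup_{s\downarrow t}L_s\leq L_t,\qquad\liminf_{s\downarrow t}U_s\geq U_t,\qquad t\in[0,T).
\end{gather}
The change of time $t\mapsto t/(1+t)$ turns an infinite horizon into a finite one and preserves our hypotheses. Notions such as left limits and predictable projections at $T=\infty$ are read through this map. In the general arguments we thus take $T<\infty$, with everything constant after $T$. Martingales are always c\`adl\`ag and uniformly integrable. By \eqref{eq:usc}, for any martingale $N$ the set $\{t:N_t\leq L_t\}$ is closed under decreasing limits.

\subsection{Standard Dynkin Game}

For $L'\leq U'$, write $\SDG(L',U')$ for the standard game $\GDG(L',U',L')$. The following theorem goes back to Lepeltier and Maingueneau \cite{lepeltier} for bounded payoffs; see Klimsiak \cite{klimsiak} for this form. It is not needed for Theorem \ref{thm:main}.

\begin{theorem}\label{thm:standard}
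Let $L'\leq U'$ be adapted c\`adl\`ag processes of class (D) with $L'_T=U'_T$. There is an adapted c\`adl\`ag process, the value process of $\SDG(L',U')$, which agrees at every stopping time with both security levels of that game.
\end{theorem}

For c\`adl\`ag payoffs, $V$ denotes the value process of $\SDG(L,U)$. For $\ep\geq0$, we then set
\begin{gather}\label{eq:contact}
\tau^\ep_\theta:=\inf\{t\geq\theta:V_t\leq L_t+\ep\},\qquad\si^\ep_\theta:=\inf\{t\geq\theta:V_t\geq U_t-\ep\}.
\end{gather}
Equilibria are usually constructed by taking $\ep=0$ or letting $\ep\to0$. Neither construction can lead to an exact criterion.

\begin{example}\label{ex:basic}
Take a trivial filtration and $T=1$. Let $X_t=Z_t=2(t-1)$ and $Y_t=t-1$ for $t<1$, with terminal payoff $-2$. This is a standard game with $V=Y$, and $((1+t)/2,\,t)$ is a Nash equilibrium at each $t<1$. However, $\tau^0_t=\lim_{\ep\to0}\tau^\ep_t=1$, and this strategy guarantees only $-2$.
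\end{example}

In this example $V$ drifts upwards while the min-player delays, and the max-player uses that gain to pay for stopping while $V>L$. The strategies of Theorem \ref{thm:main} do the same in general.

\subsubsection{Auxiliary Results}

A family $S=(S(\alpha))_{\alpha\in\T_{[0,T]}}$ is \emph{admissible} if it is uniformly integrable, each $S(\alpha)$ is $\F_\alpha$-measurable, and $S(\alpha)=S(\beta)$ on $\{\alpha=\beta\}$. It is a \emph{submartingale on} $[\theta,\rho]$ if $\E S(\alpha)\leq\E S(\beta)$ for all stopping times $\theta\leq\alpha\leq\beta\leq\rho$. Splicing $\alpha$ and $\beta$ on an event of $\F_\alpha$ shows that this is the same as $S(\alpha)\leq\E(S(\beta)\,|\,\F_\alpha)$ for all such times. Supermartingales and martingales on $[\theta,\rho]$ are defined likewise.

The next statement is the aggregation theorem of Dellacherie and Lenglart \cite{dl} followed by the Mertens decomposition \cite[Appendix I]{dm}, applied to the family $S((\alpha\vee\theta)\wedge\rho)-S(\theta)$.

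\begin{theorem}\label{thm:mertens}
Let an admissible family $S$ be a submartingale on $[\theta,\rho]$. Then $S(\alpha)=M_\alpha+A_\alpha$ for all $\alpha\in\T_{[\theta,\rho]}$, where $M$ is a martingale and $A$ is predictable, nondecreasing, integrable, zero on $[0,\theta]$ and constant on $[\rho,T]$. The process $A$ need not be right-continuous.
\end{theorem}

We use three further facts from \cite{dm}. First, by the optional section theorem, an inequality between optional processes which holds at all stopping times in a stochastic interval holds throughout that interval. Second, a predictable martingale of finite variation is constant. So if $S$ is written on an interval as a martingale plus a predictable process of finite variation, the increments of both terms on that interval are determined; we refer to this as \emph{uniqueness}. Third, if $H$ is optional and of class (D), then its lower Snell envelope $\essinf_{\si\in\T_{[\alpha,T]}}\E(H_\si\,|\,\F_\alpha)$ is an admissible family and a submartingale on $[0,T]$.

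\begin{lemma}\label{lem:announce}
Let $\zeta\in\T_{[\theta,T]}$, and let $\Lambda\subseteq(\theta,T]$ be a predictable set disjoint from $[\theta,\zeta)$. There are $\zeta_n\in\T_{[\theta,\zeta]}$ increasing to $\zeta$ such that $[\theta,\zeta_n]$ is disjoint from $\Lambda$, and such that $\zeta_n=\zeta$ for all large $n$ on the event $\{\zeta\notin\Lambda\}$.
\end{lemma}

\begin{proof}
Let $\eta=\zeta$ on $\{\zeta\in\Lambda\}$ and $\eta=\infty$ elsewhere. The graph of $\eta$ is the predictable set $\Lambda\cap[0,\zeta]$, so $\eta$ is a predictable time, and $\eta>\theta$. Take stopping times $\eta_n<\eta$ increasing to $\eta$, and put $\zeta_n=\theta\vee(\eta_n\wedge\zeta)$.
\end{proof}

\subsection{General Dynkin Game}

We begin by expressing the guarantee of a strategy through pathwise inequalities.

\begin{definition}
A \emph{hedge from} $\theta$ is a pair $(\tau,N)$, where $\tau\in\T_{[\theta,T]}$ and $N$ is a martingale such that
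\[
N\leq Y\ \text{ on }[\theta,\tau),\qquad N_\tau\leq L_\tau.
\]
\end{definition}

\begin{lemma}\label{lem:hedge}
Let $\tau\in\T_{[\theta,T]}$, and let $c$ be integrable and $\F_\theta$-measurable. Then $G_\theta(\tau)\geq c$ if and only if there is a hedge $(\tau,N)$ from $\theta$ with $N_\theta=c$.
\end{lemma}

\begin{proof}
A hedge satisfies $R(\tau,\si)\geq N_{\tau\wedge\si}$ for every $\si\in\T_{[\theta,T]}$, and so $G_\theta(\tau)\geq N_\theta$.

For the converse, put $H_t=\I_{\{t<\tau\}}Y_t+\I_{\{t\geq\tau\}}L_\tau$. Given $\si\in\T_{[\theta,T]}$, we modify it in the manner of \cite[Lemma 2.10]{guo}. Let $\si'=T$ on the event $\{\tau\leq\si,\,X_\tau<Z_\tau\}$ and $\si'=\si\wedge\tau$ elsewhere. This event lies in $\F_{\si\wedge\tau}$, and $\tau<T$ on it. Hence $\si'$ is a stopping time and $R(\tau,\si')=H_\si$. The lower Snell envelope $S$ of $H$ therefore satisfies $S(\theta)\geq G_\theta(\tau)\geq c$. Write $S=M+A$ on $[\theta,T]$ as in Theorem \ref{thm:mertens}. Then $M_\theta=S(\theta)$ and $M\leq H$ on $[\theta,T]$. We obtain $N$ by subtracting from $M$ the martingale with terminal value $S(\theta)-c\geq0$.
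\end{proof}

\begin{lemma}\label{lem:basic}
(i) The family $\lV$ is admissible, and $L_\alpha\leq\lV(\alpha)\leq L_\alpha\vee Y_\alpha$.

\noindent(ii) Let $c$ be integrable and $\F_\theta$-measurable, with $c<\lV(\theta)$ on $\{c>L_\theta\}$. Then there is a hedge $(\tau,N)$ from $\theta$ with $N_\theta=c$.

\noindent(iii) If $(\tau,N)$ is a hedge from $\theta$, then $N_\alpha\leq\lV(\alpha)$ for all $\alpha\in\T_{[\theta,\tau]}$.
\end{lemma}

\begin{proof}
(i) Suppose that $\alpha=\beta$ and $\tau=\tau'$ on an event of $\F_\alpha\cap\F_\beta$. Strategies can be spliced on this event, so $G_\alpha(\tau)=G_\beta(\tau')$ on it. It follows that $\lV(\alpha)=\lV(\beta)$ on $\{\alpha=\beta\}$. Considering $\si=\alpha$ and $\si=T$, we see that $G_\alpha(\tau)=L_\alpha$ on $\{\tau=\alpha\}$ and $G_\alpha(\tau)\leq Y_\alpha$ on $\{\tau>\alpha\}$. This gives the bounds, and hence uniform integrability.

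(ii) Write $\lV(\theta)=\sup_nG_\theta(\tau_n)$ with $\tau_0=\theta$. The first index $k$ with $G_\theta(\tau_k)\geq c$ is finite and $\F_\theta$-measurable. Apply Lemma \ref{lem:hedge} to $\tau=\tau_k$.

(iii) The pair $(\tau,N)$ is also a hedge from $\alpha$.
\end{proof}

The next lemma extends a familiar property of standard games \cite{lepeltier} to the security level of a general game.

\begin{lemma}\label{lem:sub}
Let $\alpha\leq\beta$ be stopping times, and let $e\geq0$ be a random variable which is strictly positive on $\{\alpha<\beta\}$. Suppose that $\lV(\gamma)\geq L_\gamma+e$ on $\{\gamma<\beta\}$ for every $\gamma\in\T_{[\alpha,\beta]}$. Then $\lV$ is a submartingale on $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
The hypothesis passes to subintervals, so it suffices to show that $\E\lV(\beta)$ equals $m:=\sup_{\gamma\in\T_{[\alpha,\beta]}}\E\lV(\gamma)$. Choose $\gamma_n\in\T_{[\alpha,\beta]}$ with $\E\lV(\gamma_n)\geq m-1/n$, and a hedge $(\tau_n,N^n)$ from $\gamma_n$ with $N^n_{\gamma_n}=\lV(\gamma_n)-1/n$. Put $\beta_n=\tau_n\wedge\beta$. By Lemma \ref{lem:basic}(iii), $N^n_{\beta_n}\leq\lV(\beta_n)$. On $\{\beta_n<\beta\}$ we even have $N^n_{\beta_n}\leq L_{\beta_n}\leq\lV(\beta_n)-e$. Therefore
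\[
m-2/n+\E\big(e\I_{\{\beta_n<\beta\}}\big)\leq\E\lV(\beta_n)\leq m.
\]
It follows that $\E\lV(\beta_n)\to m$ and $\P(\beta_n<\beta)\to0$. Uniform integrability now gives $\E\lV(\beta)=m$.
\end{proof}

Fix a starting time $\theta\in\T_{[0,T]}$. Although $\lV$ need not be a semimartingale, it has a martingale part up to and including the time
\[
\nu:=\esssup\big\{\rho\in\T_{[\theta,T]}:\lV\text{ is a submartingale on }[\theta,\rho]\big\}.
\]

\begin{lemma}\label{lem:dec}
The time $\nu$ is a stopping time, and
\begin{gather}\label{eq:dec}
\lV(\alpha)=M_\alpha+B_\alpha,\qquad\alpha\in\T_{[\theta,\nu]},
\end{gather}
where $M$ is a martingale and $B$ is a predictable process of integrable variation which is zero on $[0,\theta]$, nondecreasing on $[0,\nu)$ and constant on $[\nu,T]$. Both processes are unique on $[\theta,\nu]$.
\end{lemma}

\begin{proof}
Suppose that $\lV$ is a submartingale on $[\theta,\rho_1]$ and on $[\theta,\rho_2]$. For stopping times $\theta\leq\alpha\leq\beta\leq\rho_1\vee\rho_2$ and $\gamma=\alpha\vee(\beta\wedge\rho_1)$, we have
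\[
\lV(\beta)-\lV(\alpha)=\big[\lV(\beta\wedge\rho_1)-\lV(\alpha\wedge\rho_1)\big]+\big[\lV(\beta\wedge\rho_2)-\lV(\gamma\wedge\rho_2)\big].
\]
So $\lV$ is a submartingale on $[\theta,\rho_1\vee\rho_2]$. Consequently, there are stopping times $\nu_n\uparrow\nu$ such that $\lV$ is a submartingale on each $[\theta,\nu_n]$.

Let $\lV=M^n+A^n$ be the decomposition of Theorem \ref{thm:mertens} on $[\theta,\nu_n]$. By uniqueness, $A^n$ is $A^{n+1}$ stopped at $\nu_n$. The process $A=\lim_nA^n$ is predictable, nondecreasing and constant on $[\nu,T]$, and $\E A_T=\lim_n\E(\lV(\nu_n)-\lV(\theta))$ is finite. The variables $\xi_n=\lV(\nu_n)-A_{\nu_n}=M^n_{\nu_n}$ form a uniformly integrable $(\F_{\nu_n})$-martingale. Call its limit $\xi$, put $\mathcal{G}=\bigvee_n\F_{\nu_n}$, and define
\begin{gather*}
J=\E(\lV(\nu)-A_\nu\,|\,\mathcal{G})-\xi,\qquad B=A+J\I_{[\nu,T]},\\
M_t=\E(\lV(\nu)-B_\nu\,|\,\F_t).
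\end{gather*}
On the event $\{\nu_n=\nu\}\in\mathcal{G}$ we have $\lV(\nu)-A_\nu=\xi$, and so $J=0$. Hence $J\I_{[\nu,T]}$ is the pointwise limit of the predictable processes $\E(J\,|\,\F_{\nu_n})\I_{(\nu_n,T]}$, and $B$ is predictable. Moreover $M_{\nu_n}=\E(\xi\,|\,\F_{\nu_n})=\xi_n$, so that $M=M^n$ and $B=A^n$ on $[\theta,\nu_n]$. This proves \eqref{eq:dec} on $\{\alpha<\nu\}$. On $\{\alpha=\nu\}$ it holds by the definition of $M$.
\end{proof}

By Lemma \ref{lem:basic}(i),
\begin{gather}\label{eq:bounds}
L\leq M+B\leq L\vee Y\quad\text{on }[\theta,\nu].
\end{gather}
The process $B$ is nondecreasing on $[0,T]$ except on the event
\[
F:=\{\theta<\nu,\ B_\nu<B_{\nu-}\}.
\]
We now show that $\lV$ meets $L$ at the end of the interval, either exactly or in the limit.

\begin{lemma}\label{lem:end}
(i) Outside $F$, we have $\lV(\nu)=L_\nu$.

\noindent(ii) On $F$, we have $\limsup_{t\uparrow\nu}L_t=M_{\nu-}+B_{\nu-}$.
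\end{lemma}

\begin{proof}
(i) Put $e=\frac13(\lV(\nu)-L_\nu)\I_{F^c}$. By Lemma \ref{lem:basic}(ii), there is a hedge $(\tau,N)$ from $\nu$ with $N_\nu=L_\nu+2e$. Let
\[
\beta=\inf\{t\geq\nu:N_t\leq L_t+e\}\leq\tau.
\]
By \eqref{eq:usc}, $\{\beta>\nu\}=\{e>0\}$. For $\gamma\in\T_{[\nu,\beta]}$, we have $\lV(\gamma)\geq N_\gamma>L_\gamma+e$ on $\{\gamma<\beta\}$. So $\lV$ is a submartingale on $[\nu,\beta]$ by Lemma \ref{lem:sub}.

The predictable set $\{B<B_-\}$ is the graph of $\nu$ restricted to $F$. It is disjoint from $[\theta,\beta)$, because $\beta=\nu$ on $F$. Lemma \ref{lem:announce} gives $\beta_n\uparrow\beta$ such that $B$ is nondecreasing on $[\theta,\beta_n]$. For $\alpha\in\T_{[\theta,\beta_n]}$,
\[
\lV(\alpha)=M_{\alpha\wedge\nu}+B_\alpha+\lV(\alpha\vee\nu)-\lV(\nu),
\]
which shows that $\lV$ is a submartingale on $[\theta,\beta_n]$. By the definition of $\nu$, we get $\beta_n\leq\nu$ for all $n$. Hence $\beta=\nu$ and $e=0$.

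(ii) One inequality follows from \eqref{eq:bounds}. For rational $q\geq0$ and $\ep>0$, put
\[
\alpha=(q\vee\theta)\wedge\nu,\qquad\beta=\inf\{t\geq\alpha:M_t+B_t\leq L_t+\ep\}\wedge\nu.
\]
By Lemma \ref{lem:sub}, Theorem \ref{thm:mertens} and uniqueness, $B$ is nondecreasing on each of these countably many intervals $[\alpha,\beta]$. If $\theta<\nu$ and $\limsup_{t\uparrow\nu}L_t<M_{\nu-}+B_{\nu-}$, then $\alpha<\beta=\nu$ for some $q$ and $\ep$. This cannot happen on $F$.
\end{proof}

The corresponding objects for the min-player carry a bar. Thus $\ol\nu$ is the essential supremum of the times $\rho$ such that $\uV$ is a supermartingale on $[\theta,\rho]$, and $\uV=\ol M+\ol B$ on $[\theta,\ol\nu]$. Define
\begin{align*}
\Gamma_\theta&:=\big\{B=0\text{ and }M>L\text{ on }[\theta,\nu),\ \ B_\nu<0\big\},\\
\ol\Gamma_\theta&:=\big\{\ol B=0\text{ and }\ol M<U\text{ on }[\theta,\ol\nu),\ \ \ol B_{\ol\nu}>0\big\}.
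\end{align*}
On $\Gamma_\theta$, the max-player meets a predictable loss before he has had either a gain or a chance to stop at no cost.

\begin{assumption}\label{ass:main}
We have $\lV(\theta)=\uV(\theta)$ and $\P(\Gamma_\theta)=\P(\ol\Gamma_\theta)=0$.
\end{assumption}

For c\`adl\`ag payoffs, Lemmas \ref{lem:std} and \ref{lem:mu} below express this assumption through the value processes of two standard games.

\subsubsection{Sufficiency of Assumption \ref{ass:main}}

\begin{proposition}\label{prop:suff}
We have $\Gamma_\theta=\{M>L\text{ on }[\theta,\nu]\}$. If this event is null, then
\[
\tau^*:=\inf\{t\in[\theta,\nu]:M_t\leq L_t\}
\]
is optimal for the max-player at $\theta$.
\end{proposition}

\begin{proof}
On $\Gamma_\theta$, we have $M_\nu>M_\nu+B_\nu\geq L_\nu$, which gives one inclusion. Now consider the event that $M>L$ on $[\theta,\nu]$. It is contained in $F$, since outside $F$ Lemma \ref{lem:end}(i) gives $M_\nu\leq M_\nu+B_\nu=L_\nu$. On this event, Lemma \ref{lem:end}(ii) therefore yields
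\[
M_{\nu-}\geq\limsup_{t\uparrow\nu}L_t=M_{\nu-}+B_{\nu-}.
\]
As $B$ starts from zero and is nondecreasing before $\nu$, it vanishes on $[\theta,\nu)$, and $B_\nu<0$. This is the other inclusion.

If the event is null, then $\tau^*\leq\nu$, and $M_{\tau^*}\leq L_{\tau^*}$ by \eqref{eq:usc}. On $[\theta,\tau^*)$ we have $L<M\leq M+B\leq L\vee Y$, and hence $M\leq Y$. So $(\tau^*,M)$ is a hedge from $\theta$ with $M_\theta=\lV(\theta)$, and Lemma \ref{lem:hedge} applies.
\end{proof}

\subsubsection{Necessity of Assumption \ref{ass:main}}

\begin{proposition}\label{prop:nec}
If the max-player has an optimal strategy at $\theta$, then $\P(\Gamma_\theta)=0$.
\end{proposition}

\begin{proof}
Let $\zeta=\inf\{t\geq\theta:B_t\neq0\text{ or }M_t\leq L_t\}\wedge\nu$, and take $\zeta_n$ from Lemma \ref{lem:announce} with $\Lambda=\{B>0\}$. Then $B=0$ and $M>L$ on $[\theta,\zeta_n)$, while $B_{\zeta_n}\leq0$. On $\Gamma_\theta$ we have $\zeta=\nu\notin\Lambda$, so $\zeta_n=\nu$ for large $n$. Thus
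\begin{gather}\label{eq:cover}
\Gamma_\theta\subseteq\bigcup_n\{B_{\zeta_n}<0\}.
\end{gather}
For any $\tau\in\T_{[\theta,T]}$, the variable
\begin{gather}\label{eq:phi}
\Phi_n(\tau):=\I_{\{\tau<\zeta_n\}}(L_\tau-M_\tau)+\I_{\{\tau\geq\zeta_n\}}B_{\zeta_n}
\end{gather}
is nonpositive, and it is strictly negative on $\{B_{\zeta_n}<0\}$.

Let $\tau$ be optimal. By Lemma \ref{lem:hedge}, there is a hedge $(\tau,N)$ with $N_\theta=\lV(\theta)=M_\theta$. From $N_\tau\leq L_\tau$, Lemma \ref{lem:basic}(iii) and \eqref{eq:dec}, we obtain
\[
N_{\tau\wedge\zeta_n}-M_{\tau\wedge\zeta_n}\leq\Phi_n(\tau).
\]
The left-hand side has mean zero. Hence $\{B_{\zeta_n}<0\}$ is null for every $n$, and so is $\Gamma_\theta$.
\end{proof}

We can now state the main result. The predictable projection of a process $H$ is denoted by ${}^pH$.

\begin{theorem}\label{thm:main}
Let $T\leq\infty$, and let $X,Y,Z$ be optional processes of class (D) with $X_T=Y_T=Z_T$, such that $L=X\wedge Z$ and $U=Y\vee Z$ satisfy \eqref{eq:usc}. Fix $\theta\in\T_{[0,T]}$.

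\noindent(i) The following statements are equivalent.
\begin{itemize}
\item[(a)] The game $\GDG_\theta(X,Y,Z)$ has a Nash equilibrium.
\item[(b)] Assumption \ref{ass:main} holds.
\item[(c)] We have $\lV(\theta)=\uV(\theta)$, and almost surely both of the sets
\[
\{t\in[\theta,\nu]:M_t\leq L_t\},\qquad\{t\in[\theta,\ol\nu]:\ol M_t\geq U_t\}
\]
are nonempty.
\end{itemize}
When they hold, the first points $\tau^*$ and $\si^*$ of these sets form a Nash equilibrium.

\noindent(ii) Suppose that $\limsup_{s\uparrow t}L_s\leq{}^pL_t$ and $\liminf_{s\uparrow t}U_s\geq{}^pU_t$ for all $t\in(\theta,T]$. Then $\GDG_\theta(X,Y,Z)$ has a Nash equilibrium if and only if it has a value.
\end{theorem}

\begin{proof}
(i) Apply Propositions \ref{prop:suff} and \ref{prop:nec} to both players.

(ii) Taking predictable projections in \eqref{eq:bounds} gives ${}^pL\leq M_-+B$ on the predictable interval $(\theta,\nu]$. On $F$, Lemma \ref{lem:end}(ii) then gives
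\[
{}^pL_\nu\leq M_{\nu-}+B_\nu<M_{\nu-}+B_{\nu-}=\limsup_{t\uparrow\nu}L_t.
\]
So $F$ is null, and hence so is its subset $\Gamma_\theta$. By symmetry, $\ol\Gamma_\theta$ is null.
\end{proof}

\begin{remark}
If $L$ is c\`adl\`ag with no negative jumps, then $L_-\leq{}^pL$, and similarly for $-U$. Part (ii) therefore contains the sufficient condition for an equilibrium in \cite[Theorem 3.15]{guo}, and it needs a value only at $\theta$.
\end{remark}

\subsection{C\`adl\`ag Payoff Processes}

In this subsection $X,Y,Z$ are c\`adl\`ag. Recall that $V$ is the value process of $\SDG(L,U)$. By Lemma \ref{lem:hedge}, the security levels of a standard game do not depend on the payoff for simultaneous stopping, so $V$ is the process used in \cite{guo}. Part (ii) of the next lemma is Guo's criterion for the value; we include a short proof under our integrability hypothesis.

\begin{lemma}\label{lem:std}
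(i) The families $\lV$ and $\uV$ are given by the value processes of $\SDG(L,L\vee Y)$ and $\SDG(X\wedge U,U)$ respectively, and $\lV\leq V\leq\uV$.

\noindent(ii) The game $\GDG_t(X,Y,Z)$ has a value for every $t\in[0,T]$ if and only if \eqref{eq:guo} holds. In that case $\lV=V=\uV$.
\end{lemma}

\begin{proof}
(i) A hedge in $\GDG(X,Y,Z)$ is a hedge in $\SDG(L,L\vee Y)$. Conversely, given a hedge $(\tau,N)$ from $\theta$ in the latter game, replace $\tau$ by $\inf\{t\geq\theta:N_t\leq L_t\}$. Before this time $L<N\leq L\vee Y$, so we obtain a hedge in $\GDG(X,Y,Z)$. Lemma \ref{lem:hedge} and Theorem \ref{thm:standard} now identify $\lV$. Since $L\vee Y\leq U$, we have $\lV\leq V$.

(ii) If $V\leq X\vee Y$, then $V\leq(X\vee Y)\wedge U=L\vee Y$. By Lemma \ref{lem:basic}(iii), a hedge in $\SDG(L,U)$ then satisfies $N\leq V\leq L\vee Y$ on $[\theta,\tau)$, and so $V\leq\lV$. Conversely, if there is a value at $t$, then $V_t=\lV_t\leq L_t\vee Y_t\leq X_t\vee Y_t$. The other inequality in \eqref{eq:guo} is symmetric.
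\end{proof}

Define the predictable jump of $\lV$, and the time up to which it is a martingale, by
\begin{gather*}
\delta_u:={}^p\lV_u-\lV_{u-},\qquad u\in(0,T],\\
\mu_\theta:=\esssup\big\{\rho\in\T_{[\theta,T]}:\lV\text{ is a martingale on }[\theta,\rho]\big\}.
\end{gather*}
By \eqref{eq:dec}, $\delta=B-B_-$ on $(\theta,\nu]$. Likewise, by Theorem \ref{thm:mertens}, $\delta\geq0$ on $(\alpha,\beta]$ whenever $\lV$ is a submartingale on $[\alpha,\beta]$.

\begin{lemma}\label{lem:mu}
(i) We have $\delta=0$ on $(\theta,\mu_\theta)$, and
\[
\Gamma_\theta=\big\{\theta<\mu_\theta,\ \ \lV>L\text{ on }[\theta,\mu_\theta),\ \ \delta_{\mu_\theta}<0\big\}.
\]
(ii) For any stopping times $\theta$ and $\alpha$, we have $\mu_\alpha=\mu_\theta$ on $\{\theta\leq\alpha<\mu_\theta\}$.
\end{lemma}

\begin{proof}
(i) Let $\zeta=\inf\{t\geq\theta:B_t\neq0\}\wedge\nu$. If $\lV$ is a martingale on $[\theta,\rho]$, then $\rho\leq\nu$ and, by uniqueness, $\rho\leq\zeta$. Lemma \ref{lem:announce} with $\Lambda=\{B\neq0\}$ gives $\zeta_n\uparrow\zeta$ such that $\lV$ is a martingale on $[\theta,\zeta_n]$. Hence $\mu_\theta=\zeta$. Both claims follow, since $B$ cannot be negative before $\nu$.

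(ii) Let $\zeta'_n\uparrow\mu_\alpha$ be the corresponding times for $\alpha$. Put $\gamma=(\alpha\vee\theta)\wedge\zeta_n$ and $C_n=\{\theta\leq\alpha\leq\zeta_n\}$, and note that $C_n=\{\gamma=\alpha\}\in\F_\gamma\cap\F_\alpha$. By restriction, $\lV$ is a martingale on $[\alpha,\zeta_n\I_{C_n}+\alpha\I_{C_n^c}]$. By concatenation at $\gamma$, it is a martingale on $[\theta,\zeta'_n\I_{C_n}+\gamma\I_{C_n^c}]$. Thus $\zeta_n\leq\mu_\alpha$ and $\zeta'_n\leq\mu_\theta$ on $C_n$. Now let $n\to\infty$.
\end{proof}

\subsubsection{Equilibria in All Subgames}

One may ask for equilibria in the various subgames to be consistent with each other. The following is a pure strategy version of the notion in Riedel and Steg \cite{riedel}.

\begin{definition}
A \emph{subgame-perfect equilibrium} is a family $(\tau_\theta,\si_\theta)_{\theta\in\T_{[0,T]}}$ of Nash equilibria of the games $\GDG_\theta(X,Y,Z)$ such that, for all stopping times $\theta\leq\alpha$, we have $\tau_\alpha=\tau_\theta$ on $\{\alpha\leq\tau_\theta\}$ and $\si_\alpha=\si_\theta$ on $\{\alpha\leq\si_\theta\}$.
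\end{definition}

Under \eqref{eq:guo} we have $\lV=V=\uV$, so $\delta={}^pV-V_-$ and $\mu_\theta$ are computed from $V$ and are the same for both players. The set of times just before which $V$ is a martingale is
\[
\mathcal{M}:=\bigcup_{q\in\mathbb{Q}\cap[0,T)}(q,\mu_q].
\]
We consider the following pathwise condition at a time $u\in(0,T]$, with $\sup\emptyset=0$:
\begin{gather}\label{eq:C}
\begin{aligned}
\delta_u<0&\implies u=\sup\{s<u:V_s=L_s\},\\
\delta_u>0&\implies u=\sup\{s<u:V_s=U_s\}.
\end{aligned}
\end{gather}

\begin{theorem}\label{thm:all}
Let $X,Y,Z$ be adapted c\`adl\`ag processes of class (D) with $X_T=Y_T=Z_T$.

\noindent(i) The game $\GDG_t(X,Y,Z)$ has a Nash equilibrium for every $t\in[0,T]$ if and only if \eqref{eq:guo} holds and, almost surely, \eqref{eq:C} holds at every $u\in\mathcal{M}$. In that case there is a Nash equilibrium at every stopping time.

\noindent(ii) There is a subgame-perfect equilibrium if and only if \eqref{eq:guo} holds and, almost surely, \eqref{eq:C} holds at every $u\in(0,T]$. In that case the times $(\tau^0_\theta,\si^0_\theta)$ of \eqref{eq:contact} form one.

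\noindent(iii) If almost surely $L_{u-}<U_{u-}$ at every $u$ with ${}^pV_u\neq V_{u-}$, then the properties in (i) and (ii) are equivalent.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:std}, we may assume \eqref{eq:guo} throughout. By symmetry, we need only consider the max-player and the first line of \eqref{eq:C}.

(i) Suppose that there is an equilibrium at each $t$, so that $\bigcup_{q}\Gamma_q$, taken over rational $q$, is null. If the first line of \eqref{eq:C} fails at some $u\in(q,\mu_q]$, then $\delta_u<0$ and $V>L$ on $[q',u)$ for some rational $q'\in(q,u)$. Lemma \ref{lem:mu} gives $u=\mu_q=\mu_{q'}$, so the outcome lies in $\Gamma_{q'}$.

Conversely, let $\theta$ be any stopping time. On $\Gamma_\theta$ we have $\mu_\theta=\mu_q$ for each rational $q\in(\theta,\mu_\theta)$. So $\mu_\theta$ is a point of $\mathcal{M}$ at which \eqref{eq:C} fails. Hence $\Gamma_\theta$ is null, and Theorem \ref{thm:main} applies.

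(ii) Suppose that \eqref{eq:C} holds on $(0,T]$, and fix $\theta$. On $F$ we have $\delta_\nu<0$, and so $\tau^0_\theta<\nu$. Outside $F$, Lemma \ref{lem:end}(i) gives $\tau^0_\theta\leq\nu$. In both cases $B\geq0$, and thus $M\leq V$, on $[\theta,\tau^0_\theta]$. By \eqref{eq:bounds}, $V\leq Y$ on $[\theta,\tau^0_\theta)$. Therefore $(\tau^0_\theta,M)$ is a hedge, and $\tau^0_\theta$ is optimal. Hitting times clearly satisfy the consistency requirement.

Conversely, take a subgame-perfect equilibrium and a rational $q$. The strategy $\tau_q$ is optimal at every $\alpha\in\T_{[q,\tau_q]}$. Choosing $\alpha=\tau_q$ gives $V_{\tau_q}=L_{\tau_q}$, so $\tau^0_q\leq\tau_q$. For stopping times $q\leq\alpha\leq\beta\leq\tau_q$, a hedge $(\tau_q,N)$ from $\alpha$ with $N_\alpha=V_\alpha$ gives $\E V_\alpha=\E N_\beta\leq\E V_\beta$. Hence $V$ is a submartingale on $[q,\tau^0_q]$, and $\delta\geq0$ on $(q,\tau^0_q]$. As $q$ varies, these intervals cover all $u$ with $u>\sup\{s<u:V_s=L_s\}$.

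(iii) Suppose that there is an equilibrium at each $t$. Fix rational $q\in[0,T)$ and $\ep>0$. By Lemma \ref{lem:sub} and its counterpart for the min-player, $V$ is a submartingale on $[q,\tau^\ep_q]$ and a supermartingale on $[q,\si^\ep_q]$. Let $\beta=\tau^0_q\wedge\si^\ep_q$, and take a hedge $(\tau,N)$ from $q$ with $N_q=V_q$. We have $N_{\tau\wedge\beta}\leq V_{\tau\wedge\beta}$ and
\[
\E V_{\tau\wedge\beta}\leq\E V_q=\E N_{\tau\wedge\beta},
\]
so $N_{\tau\wedge\beta}=V_{\tau\wedge\beta}$. On $\{\tau<\beta\}$ this would give $V_\tau\leq L_\tau$, contrary to $\tau<\tau^0_q$. Hence $\tau\geq\beta$ and $\E V_\beta=\E V_q$, so $V$ is a martingale on $[q,\beta]$. We conclude that $\delta\geq0$ on both $(q,\tau^\ep_q]$ and $(q,\tau^0_q\wedge\si^\ep_q]$.

Now let $u>\sup\{s<u:V_s=L_s\}$. If $V_{u-}>L_{u-}$, then $u$ lies in an interval of the first kind. If $V_{u-}<U_{u-}$, it lies in one of the second kind. Otherwise $L_{u-}=U_{u-}$, and $\delta_u=0$ by hypothesis. In all cases $\delta_u\geq0$, so \eqref{eq:C} holds on $(0,T]$.
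\end{proof}

The hypothesis in (iii) cannot be omitted. In Example \ref{ex:basic}, $\mathcal{M}$ is empty and \eqref{eq:C} fails at $u=1$. Every subgame there has an equilibrium, but there is no subgame-perfect equilibrium.

\subsubsection{Mixed Strategies}

A \emph{mixed strategy} at $\theta$ is a family $(\tau^r)_{r\in[0,1]}$ in $\T_{[\theta,T]}$ which is jointly measurable in $(\omega,r)$. A \emph{mixed equilibrium} is a saddle point of $\int_0^1\!\int_0^1\E R(\tau^r,\si^s)\,dr\,ds$.

\begin{proposition}\label{prop:mixed}
Let $X,Y,Z$ be as in Theorem \ref{thm:all}, with $X\wedge Y\leq Z\leq X\vee Y$. Then $\GDG_\theta(X,Y,Z)$ has a mixed equilibrium if and only if it has a pure Nash equilibrium.
\end{proposition}

\begin{proof}
A pure equilibrium is also a mixed one. For the converse, note that \eqref{eq:guo} holds, so $\lV=V=\uV$. By Lemmas \ref{lem:hedge} and \ref{lem:basic}(ii), each player can guarantee $V$ to within any $\ep>0$ from any stopping time. The max-player's strategy $(\tau^r)$ in a mixed equilibrium therefore satisfies $\int_0^1\E R(\tau^r,\si)\,dr\geq\E V_\theta$ for all $\si\in\T_{[\theta,T]}$.

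Let $\zeta_n$ and $\Phi_n$ be as in the proof of Proposition \ref{prop:nec}. On $[\theta,\zeta_n)$ we have $L<V\leq U$. This forces $X=L$, because $Z<X$ would imply $Y\leq Z$ and hence $L=U$. Let $\si\geq\zeta_n$ guarantee $V_{\zeta_n}+\ep$ to the min-player from time $\zeta_n$. For every $\tau\in\T_{[\theta,T]}$,
\[
\E R(\tau,\si)\leq\E\big(\I_{\{\tau<\zeta_n\}}L_\tau+\I_{\{\tau\geq\zeta_n\}}V_{\zeta_n}\big)+\ep=\E V_\theta+\E\Phi_n(\tau)+\ep.
\]
Since $\ep$ is arbitrary, $\int_0^1\E\Phi_n(\tau^r)\,dr\geq0$. By \eqref{eq:cover} and the sign of \eqref{eq:phi}, $\Gamma_\theta$ is null. The same is true of $\ol\Gamma_\theta$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Examples}

The first example shows that, at a given starting time, the reduction to $\SDG(L,U)$ in \cite{guo} fails if \eqref{eq:guo} is weakened to the existence of a value at that time.

\begin{example}
Take a trivial filtration and $T=2$, with terminal payoff $0$. On $[0,1)$ let $X_t=Z_t=t-1$ and $Y_t=0$. On $[1,2)$ let $X_t=Y_t=-1$ and $Z_t=0$. Then $U=0$, and $(2,0)$ is an equilibrium of $\SDG(L,U)$ at time $0$. In the general game, $\si=0$ guarantees $0$ to the min-player, while $G_0(\tau)=\tau-1$ for $\tau<1$ and $G_0(\tau)=-1$ for $\tau\geq1$. So $\GDG_0(X,Y,Z)$ has value $0$ and no Nash equilibrium.
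\end{example}

Next, the hypothesis on $Z$ in Proposition \ref{prop:mixed} cannot be weakened to \eqref{eq:guo}.

\begin{example}
Take a trivial filtration and $T=1$, with terminal payoff $-1$. For $t<1$, let $X_t=0$, $Y_t=1$ and $Z_t=t-1$. Then $V=0$ on $[0,1)$, so \eqref{eq:guo} holds. No pure strategy guarantees $0$ to the max-player. However, a uniformly distributed $\tau$ and $\si=1$ form a mixed equilibrium at time $0$.
\end{example}

Finally, if \eqref{eq:usc} fails at even one time, the paths of the processes in Theorem \ref{thm:main} no longer determine whether there is an equilibrium.

\begin{example}\label{ex:usc}
Let $T=2$, with terminal payoff $-1$, and let $\eta$ be uniform on $(0,1)$. Put $Y=1$ on $[0,2)$. Let $X_t=Z_t$ equal $0$ on $(0,\eta)$, $t-2$ on $[1,2)$, and $-1$ at all other times. Condition \eqref{eq:usc} fails only at $t=0$. Consider the filtration in which $\eta$ is known from the start, and the one generated by $\I_{\{\eta\leq t\}}$. In both, $\lV(\alpha)=\uV(\alpha)=-\I_{\{\alpha=2\}}$, so for $\theta=0$ we have $\nu=\ol\nu=2$ and $M=\ol M=0$.

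In the first filtration, $(\eta/2,2)$ is a Nash equilibrium. In the second, every stopping time satisfies $\tau\wedge\eta=s\wedge\eta$ for some constant $s$. Hence $\P(0<\tau<\eta)<1$ and $\E R(\tau,2)<0$, so there is no equilibrium.
\end{example}

\subsection{Proof of Theorem \ref{thm:disc}}\label{sec:embed}

Extend $\FF$, $X$, $Y$ and $Z$ to be constant on each interval $[n,n+1)$. The hypotheses of Theorem \ref{thm:main} then hold. Martingales are constant on these intervals, and $\lfloor\alpha\rfloor$ is a discrete stopping time for every stopping time $\alpha$, where $\lfloor\infty\rfloor=\infty$.

Lemma \ref{lem:hedge} holds in discrete time with the same proof. If $(\tau,N)$ is a hedge from $\alpha$, then $(\lfloor\tau\rfloor,N)$ is a discrete hedge from $\lfloor\alpha\rfloor$. If $(\tau,N)$ is a discrete hedge from $\lfloor\alpha\rfloor$, then $(\tau\vee\alpha,N)$ is a hedge from $\alpha$. Therefore $\lV(\alpha)=\lV_{\lfloor\alpha\rfloor}$, and the max-player has an optimal strategy at $t$ in one game exactly when he has one in the other. By symmetry and Theorem \ref{thm:main}, it remains to identify $\Gamma_t$ with the first event in Theorem \ref{thm:disc}.

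Put $d_n=\E(\lV_{n+1}\,|\,\F_n)-\lV_n$. The Doob decomposition on bounded intervals shows that $\nu\geq\inf\{n\geq t:d_n\neq0\}$. By uniqueness, it also gives $B_s=\sum_{t\leq n<\lfloor s\rfloor}d_n$ for finite $s\in[t,\nu]$. On $F\cap\{\nu<\infty\}$, the time $\nu$ is thus an integer, and Lemma \ref{lem:end}(ii) gives $\lV_{\nu-1}=L_{\nu-1}$. This is impossible on $\Gamma_t$. So both events in question lie in $\{\nu=\infty\}$. On that set $B_\infty-B_{\infty-}=Z_\infty-\lim_n\lV_n$, because $M_n\to M_\infty$. The two events therefore coincide. \qed

\end{document}
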